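# Structure learning can stop diversity loss in general estimation of distribution algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class SML-EDA consists of the estimation of distribution algorithms which, in each generation, choose a Bayesian network by any means and fit it by maximum likelihood to $N$ newly selected vectors. Shapiro argued that on a flat landscape every such algorithm loses diversity on a time scale of $N$ generations, and therefore needs a population exponential in the number of variables $L$ to solve the Needle problem. Both claims are shown to fail once a variable may have two parents, and the correct universal bounds are derived for binary variables. Diversity can last for $2^{(1-\epsilon)N}$ generations, but not for much more than $2^N$. The critical population size for the Needle problem is $L$. With $N\le(1-\epsilon)L$, every algorithm in the class almost always misses a random needle. With $N\le(1+\epsilon)L$, a two-parent algorithm finds any needle with probability tending to one, and its runtime has the same limit law as that of random search.

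## 1 Introduction

An estimation of distribution algorithm (EDA) searches by sampling from a probability model and refitting the model to the better samples [2, 3]. Each fit inherits the sampling errors of the earlier ones. The errors accumulate until variables fixate, after which the optimum may be out of reach. A similar effect in generative models trained on their own output is called model collapse [9, 10].

For independent-variable EDAs this drift is well understood. Doerr and Zheng [4] proved that a neutral variable of UMDA fixates in $\Theta(N)$ expected generations. Friedrich, Kötzing and Krejca [5] showed that an update which preserves frequencies in expectation cannot keep them near $1/2$. The known remedies change the estimator or the sampler, or keep a history. They include margins [3], mutation and detailed balance [6], corrected sampling [7], and significance tests [8].

Shapiro [1] asked what happens when the algorithm also learns the dependencies between variables. His answer was that structure makes no difference. He stated that, throughout the class SML-EDA, the expected variance on a flat landscape shrinks by the factor $1-1/N$ per generation. He deduced that the Needle problem needs a population of order at least $\sqrt{2^L/L}$. He left open which population sizes suffice, and what the runtime then is. I know of no later published work that settles these questions for the class.

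This paper determines what can be achieved within the class. The variance law holds for networks with one parent per variable. With two parents, the choice of structure can act as a restoring force, although every parameter is a plain empirical frequency. The lifetime of diversity then rises from order $N$ to $2^{(1-\epsilon)N}$, and the population needed for the Needle problem falls from $2^{(1/2-o(1))L}$ or more to $(1+\epsilon)L$. Both results are optimal up to $\epsilon$, even among networks with unrestricted parent sets.

The algorithm which attains them starts from a uniformly random population. Its structure rule takes polynomial time, and uses no memory, no generation counter and no fitness values.

## 2 Estimation of Distribution Algorithms

The search space is $\{-1,1\}^L$. Angled brackets denote expectation, and $m_i=\langle x_i\rangle$ is called the *mean* of variable $i$. A *structure* $G$ is a directed acyclic graph with parent sets $\pi(i)$. The maximum likelihood *fit* of $G$ to an empirical distribution $p$ is

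$$p^G(\mathbf x)=\prod_i p(x_i\mid \mathbf x_{\pi(i)}).\tag{1}$$

Call $G$ *admissible* for $p$ if every configuration of every parent set has positive probability under $p$. Otherwise some factors in (1) are undefined. Since lost values never return in the setting of [1], such factors must be filled in using only observed values of $x_i$. The algorithm constructed below uses only admissible structures, so it gains nothing from this convention.

### 2.1 SML-EDA and the variance law

**Definition 1** (after [1]). *An SML-EDA starts with the uniform model $P_0$. In generation $t\ge1$ it does the following.*

1. *Sample $M=\kappa N$ independent vectors from $P_{t-1}$, where $\kappa\ge1$ is constant.*
2. *Select $N$ of them by fitness, breaking ties uniformly at random. Let $p_t$ be their empirical distribution.*
3. *Choose a structure $G$ from the selected vectors by any means, and set $P_t=p_t^G$.*

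On a flat landscape, $p_t$ is the empirical distribution of $N$ independent draws from $P_{t-1}$. A variable *fixates* when it is constant under $p_t$, and it then stays constant. The diversity statistic of [1] is $v_t=\frac14\sum_i(1-\langle x_i\rangle_{p_t}^2)$, and the variance law reads

$$\langle v_t\rangle=\tfrac L4\,(1-1/N)^t.\tag{2}$$

Its derivation assumes that $p^G$ has the same means as $p$. This is true for decomposable models [11], which include all one-parent networks. It is well known to be false for general networks.

The following example shows how the failure can be used. Suppose that $x_1x_2x_3=1$ throughout the population. Make $x_3$ the child of the otherwise unconnected variables $x_1,x_2$. The fit retains the parity relation, but replaces $m_3$ by $m_1m_2$. Any of the three variables can be the child, and choosing the most biased one pulls the model towards the centre.

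Three difficulties remain. Parity relations are absent from a random population. They have to be made robust enough to reach the exponent $N$. Finally, they exclude most of the search space, so they must keep changing.

### 2.2 Codes and protected blocks

Fix $\epsilon\in(0,1)$. Let $D$ denote relative entropy, with natural logarithms. Choose $0<\gamma\le\min(\epsilon,1/10)$ so small that, for Bernoulli distributions,

$$D(1-\gamma\,\|\,1/2+\gamma)\ge(1-\epsilon/2)\ln2.\tag{3}$$

Put $\beta=\gamma^2$ and $\eta=\gamma/2$. Let $r$ be an even constant, large enough for Lemma 1 below, and let $V=\mathbb F_2^r$. For $f,z\in V$ write $\psi_f(z)=(-1)^{f\cdot z}$.

A *cluster* is a set of variables with signs $\sigma_i=\pm1$ and labels $f_i\in V\setminus\{0\}$, in which every nonzero label occurs. Its *code* consists of the vectors $x_i=\sigma_i\psi_{f_i}(z)$ for $z\in V$. This is a simplex code with signs and repeated coordinates. A distribution $q$ on the code is identified with a distribution on $V$, and we set

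$$c_f=\langle\psi_f\rangle_q,\qquad \Phi(q)=\sum_{f\ne0}c_f^2=2^r\sum_zq(z)^2-1.$$

A *circuit* is a structure on a cluster with $r$ roots, whose labels form a basis $e_1,\dots,e_r$. Each other variable has either one parent with its own label, or two parents whose labels sum to its own. If $p$ is supported on the code and the circuit $G$ is admissible, then $p^G$ is supported on the code and has independent roots. Hence

$$\Phi(p^G)=\prod_{k=1}^r\bigl(1+c_{e_k}(p)^2\bigr)-1.\tag{4}$$

Split the $L$ variables into fixed *blocks* of size $2^{r+1}-1$ or $2^{r+1}$, which is possible for all large $L$. Split each block into two *reference clusters* with all signs positive. Each label is used once in each, except that the first cluster has one or two *spares*. A spare repeats the label of a non-spare variable of that cluster, its *original*.

Identify $V$ additively with $\mathbb F_4^{r/2}$, and let $\omega$ generate $\mathbb F_4^*$. The sets $\{f,\omega f,\omega^2f\}$ have sum zero and partition the nonzero labels. They therefore split the non-spare variables of each reference cluster into *triples*.

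The triples and the pairs {spare, original} are called *cliques*. A *proper moment* is an expectation $\langle\prod_{i\in S}x_i\rangle$, where $S$ is a nonempty proper subset of a clique. Let $C_0$ be the set of block configurations in which every clique has product $1$. Let $G_0$ be the structure which is complete on each triple and has an edge from each original to its spare. Fitting $G_0$ preserves the marginal distribution of every clique.

**Definition 2.** *A distribution on a block is* strongly protected *if the block can be split into two clusters, with any labels and signs, so that each cluster marginal is supported on its code and has $\Phi\le\beta$. It is* weakly protected *if it is supported on $C_0$ and the squared means in each triple sum to at most $\beta$. It is* protected *if either condition holds.*

In a protected block all means are at most $\gamma$ in absolute value.

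### 2.3 The structure rule

In each generation, every block independently draws a role. It is *active* with probability $0.9$. The remaining probability is shared equally among the roles *idle* and *helper $j$*, for $j=1,\dots,2^{r+1}$.

An *internal structure* is an admissible structure on one block with at most two parents per variable. For each block, the first applicable rule below is used.

1. If some internal structures have a strongly protected fit, choose one of them uniformly at random.
2. If some internal structures have a weakly protected fit, choose one of them uniformly at random.
3. If all empirical proper moments are at most $\eta$ in absolute value, use $G_0$.
4. Use no edges inside the block. If the block is active, its $j$th variable searches for outside parents whenever its empirical mean $\hat m$ has $|\hat m|>\eta$. The candidates are the pairs formed by the first variables of two different helper-$j$ blocks. It takes the first admissible candidate, if any, for which its fitted mean $m'$ obeys
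$$0\le m'/\hat m\le1,\qquad |\hat m|-|m'|\ge0.8\sqrt{1-\hat m^2}\,\frac{\ln L}{N}.\tag{5}$$

Call this algorithm $\mathcal E_\epsilon$. In rule 3 the structure $G_0$ is admissible, because $3\eta<1$. Edges between blocks go only from helpers to active blocks, so the graph is acyclic. Three properties of the fitted model will be used.

- Helper blocks are mutually independent.
- Idle blocks are *isolated*, meaning independent of all other variables.
- A block treated by rule 4 has a product marginal, because its variables take their parents from different helper blocks.

Let $K=2^{2^{r+1}}$. **In all statements about $\mathcal E_\epsilon$, $N$ is a multiple of $K$ with $L\le N\le L^{3/2}$.** Asymptotics are for $L\to\infty$, and constants may depend on $\epsilon$ and $\kappa$.

## 3 The lifetime of diversity on a flat fitness landscape

**Theorem 1.** *On a flat landscape the following hold.*

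*(a) For every SML-EDA, a given variable has not fixated after $t$ generations with probability at most $(1-2^{1-N})^t$. In particular,*
$$\langle v_t\rangle\le\tfrac L4\,(1-2^{1-N})^t.$$

*(b) For $\mathcal E_\epsilon$ there is a time $t_1=2^{o(L)}$ such that, with probability $1-o(1)$, all blocks are strongly protected for all $t_1\le t\le2^{(1-\epsilon)N}$. On this event no variable fixates in the first $2^{(1-\epsilon)N}$ generations, and all model means lie in $[-\epsilon,\epsilon]$ from $t_1$ until then.*

Part (b) is proved in three steps. First, protection is shown to persist. Next, every block is shown to become protected before any variable fixates. Last, weak protection is shown to turn into strong protection.

We use some standard facts [12]. For probability measures $\mu,\nu$ and an event $A$,

$$\mu(A)\ln\frac1{\nu(A)}\le D(\mu\|\nu)+\ln2.\tag{6}$$

Also $D(p\|q)\le\ln(1+\chi^2(p\|q))$, where $\chi^2(p\|q)=\sum(p-q)^2/q$. On $a$ points there are at most $(N+1)^a$ empirical distributions of $N$ draws, called *types*. Under $q$, each type $p$ has probability between

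$$(N+1)^{-a}e^{-ND(p\|q)}\quad\text{and}\quad e^{-ND(p\|q)}.\tag{7}$$

### 3.1 Protection persists

The first lemma says that even a badly distorted sample is repaired in a single fit. Recovering a coordinate from two good coordinates is borrowed from the self-correction of linear functions [13]. Let $u$ be the uniform distribution on $V$.

**Lemma 1.** *Let $r$ be sufficiently large in terms of $\gamma$. Suppose that $p$ is a distribution on the code of a cluster, with $D(p\|u)\le3$ and $|c_f|\le1-2\gamma$ for all $f\neq0$. Then some admissible circuit $G$ has $\Phi(p^G)\le\beta/2$.*

*Proof.* The set $A=\{z:p(z)>2^{-r/2}\}$ has $u(A)\le2^{-r/2}$, so $p(A)\le11/r$ by (6). Parseval's identity gives

$$2^{-r}\sum_fc_f^2=\sum_zp(z)^2\le p(A)^2+2^{-r/2}=O(r^{-2}),$$

with an absolute constant. Call $f\ne0$ *bad* if $|c_f|\ge\gamma$. The fraction of bad labels is $O(\gamma^{-2}r^{-2})$.

Choose an ordered basis uniformly at random. Write each label as $f=e_{k_1}+\dots+e_{k_j}$ with increasing indices. Call $f$ *accessible* if none of its summands or partial sums, including $f$, is bad. Any fixed nonempty sum of basis vectors is uniform on $V\setminus\{0\}$. Hence the expected fraction of inaccessible labels is $O(\gamma^{-2}r^{-1})$, and the expectation of $\sum_kc_{e_k}^2$ is $O(r^{-1})$. By Markov's inequality, for large $r$ there is a basis with more than $2^{r-1}$ accessible labels for which (4) is at most $\beta/2$. The vectors of this basis are themselves accessible.

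Pick one variable for each label, and make it the only parent of any other variables with that label. An accessible label outside the basis takes as parents its last summand and its previous partial sum, both of which are accessible. For an inaccessible $f$, the accessible set meets its own translate by $f$. Thus $f=g+g'$ with $g,g'$ accessible, and these are taken as parents.

This defines a circuit. A configuration of two parents $g,g'$ of $f$ has probability $(1\pm c_g\pm c_{g'}\pm c_f)/4$. This is positive, since $|c_g|+|c_{g'}|<2\gamma$. A single parent takes both values, since $|c_f|<1$. □

**Lemma 2.** *A strongly protected block remains strongly protected in the next generation, except with probability $O(2^{-(1-\epsilon/2)N})$. A weakly protected block remains protected, except with probability $e^{-\Omega(N)}$.*

*Proof.* Let $q$ be the model on one of the two clusters, and $p$ the sample. Under $q$, each value of each variable has probability at most $1/2+\gamma$. By the Chernoff bound and (3), all $|c_f(p)|$ with $f\ne0$ are at most $1-2\gamma$, except with probability $O(2^{-(1-\epsilon/2)N})$. By (7), $D(p\|q)\le1$ except with probability $O(2^{-N})$. In that case, apply the inequality $\langle g\rangle_p\le D(p\|q)+\ln\langle e^g\rangle_q$ to $g=\ln(q/u)$. It gives

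$$D(p\|u)\le2D(p\|q)+\ln(1+\Phi(q))\le3.$$

Lemma 1, applied to both clusters, supplies a structure for rule 1.

In the weak case, the squared sample means in each triple sum to at most $1.2\beta$, except with probability $e^{-\Omega(N)}$. All four configurations of each pair in a triple then occur. Make the most biased variable the child of the other two, and attach the spares to their originals. The squared means of the two roots sum to at most $0.8\beta$. The fitted sum is therefore at most $0.8\beta+(0.4\beta)^2<0.9\beta$, so rule 1 or rule 2 applies. □

### 3.2 Reaching protection from a random population

Parity relations have to arise by drift, and the same drift threatens fixation in the meantime. Rule 4 prevents fixation by exploiting chance correlations.

Fix $c>0$ so that each generation has at least $cL$ idle blocks, except with probability $e^{-\Omega(L)}$. Call a model *regular* if it has at least $cL$ isolated blocks and all $|m_i|\le\sin(3/2)$. Note that $\sin(3/2)<0.9975$, and that $P_0$ is regular.

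We need a special case of Bolthausen's combinatorial central limit theorem [14]. Take two non-constant vectors in $\mathbb R^N$, each with all entries within $O(1)$ standard deviations of its average. Permute one uniformly at random, and let $\rho$ be their correlation coefficient. Then the distribution function of $\sqrt{N-1}\,\rho$ is uniformly within $O(N^{-1/2})$ of the standard normal one. Since $N\ge L$, with $\zeta=\sqrt{0.9\ln L}$ and either choice of sign,

$$\mathrm{prob}\bigl(\pm\sqrt{N-1}\,\rho\in[\zeta,\zeta+1]\bigr)=L^{-0.45-o(1)}.\tag{8}$$

**Lemma 3.** *If $P_{t-1}$ is regular, then with probability $1-o(1)$ every search under rule 4 in generation $t$ succeeds.*

*Proof.* Except with probability $e^{-\Omega(L)}$, all sample means are at most $0.998$ in absolute value. With the same exception, for each $j$ we can form $\Omega(L)$ disjoint pairs of helper-$j$ blocks which were isolated in $P_{t-1}$.

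Condition on the roles, the empirical distribution of every block, the internal structures, and all data outside these pairs. The rows of each block in a pair are still in uniformly random order, independently between blocks.

Fix a searching variable $y$ and one of its pairs, with first variables $a,a'$. By (8), with probability $L^{-0.45-o(1)}$ their sample correlation satisfies $\sqrt{N-1}\,\rho\in[\zeta,\zeta+1]$. Suppose this holds. All four entries of their empirical table $p$ are then bounded below by a constant.

Let $q$ be the law of $(a,a')$ in the new model. It is a product distribution, fixed by the conditioning. The function $w=q/p-1$ has $p$-mean zero. Let $d$ be its standard deviation, so that $d=O(1)$ and $\max|w|=O(d)$. For every function $g$,

$$\langle g\rangle_q-\langle g\rangle_p=\langle wg\rangle_p.$$

Let $\tilde a,\tilde a'$ be the two variables standardized under $p$. By Cauchy–Schwarz, $|\langle\tilde a\rangle_q|$ and $|\langle\tilde a'\rangle_q|$ are at most $d$, and

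$$|\langle\tilde a\rangle_q\langle\tilde a'\rangle_q-\rho|\le d\,\langle\tilde a^2\tilde a'^2\rangle_p^{1/2}=d\,(1+O(\rho)).$$

So $\rho\le d^2+d(1+O(\rho))$. Since $\rho=o(1)$, this gives $d\ge(1-o(1))\rho$.

With parents $a,a'$, the fitted mean of $y$ is the sample average of $(1+w)y$. That is,

$$m'=\hat m+d\sqrt{1-\hat m^2}\,\rho',$$

where $\rho'$ is the sample correlation of $w$ and $y$. Given the table $p$, the rows of $(a,a')$ are in uniformly random order. By (8), with probability $L^{-0.45-o(1)}$ the correlation $\rho'$ has sign opposite to $\hat m$ and satisfies $\sqrt{N-1}\,|\rho'|\in[\zeta,\zeta+1]$. The mean then moves towards zero by at least $(0.9-o(1))\sqrt{1-\hat m^2}\ln L/N$. It moves by only $o(1)$, so it does not cross zero, and (5) holds.

Each pair thus works with probability at least $L^{-0.9-o(1)}$, independently of the other pairs. The search fails with probability at most $\exp(-L^{0.1-o(1)})$. A union bound over $y$ finishes the proof. □

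**Lemma 4.** *With probability $1-o(1)$, the model is regular for all $t\le t_0=\lceil NL^{0.1}\rceil$.*

*Proof.* Put $\lambda=\ln L$ and $U(m)=\cosh(\lambda\arcsin m)$, so that $1\le U\le L^2$. Fix a variable. Let $W_t$ be $U$ of its model mean until its block is first protected, and let $W_t=0$ from then on.

Consider a step from a regular model, before the block has been protected. Let $m$ be the model mean and $\hat m$ the sample mean. Whichever rule is used, $W_t\le U(\hat m)$.

The variance of $\hat m$ is $(1-m^2)/N$, and $|\hat m-m|\le N^{-1/3}$ except with probability $\exp(-\Omega(N^{1/3}))$. In this window $U''=(1+o(1))\lambda^2U(m)/(1-m^2)$. Taylor's formula gives

$$\langle U(\hat m)\rangle\le U(m)\Bigl(1+\bigl(\tfrac12+o(1)\bigr)\frac{\lambda^2}N\Bigr).\tag{9}$$

If $|m|\le\gamma$, then $U(m)\le L^{0.101}$, and the expected increase of $W$ is at most $L^{0.11}/N$.

If $|m|>\gamma$, then $|\hat m|>\eta$ in the window, so rule 3 does not apply. By Lemma 3, with probability at least $0.9-o(1)$ either the block becomes protected or (5) is achieved. Within $O(N^{-1/3})$ of $m$ we have $|U'|=(1+o(1))\lambda U(m)/\sqrt{1-m^2}$. In both cases, therefore,

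$$W_t\le U(\hat m)-(0.8-o(1))\lambda^2U(m)/N.$$

Since $0.9\times0.8>1/2$, comparison with (9) shows that $W$ does not increase in expectation.

Stop at $t_0$ or at the first irregular model. The stopped value of $W$ has expectation $O(L^{0.21})$. A mean beyond $\sin(3/2)$, in a block which has not yet been protected, requires $W\ge L^{3/2}/2$. By Markov's inequality and a union bound over variables, this has probability $O(L^{-0.29})$.

Regularity can otherwise be lost only through a shortage of idle blocks or a loss of protection. Both have exponentially small probability up to time $t_0$. □

**Lemma 5.** *With probability $1-o(1)$, all blocks are protected at time $t_0$.*

*Proof.* Fix an unprotected block, at a time when the model is regular. We show that, with probability at least $L^{-o(1)}$, within $O(N)$ generations either the block becomes protected or the model becomes irregular. There is time for $\Omega(L^{0.1})$ such trials, so the result then follows from Lemmas 2 and 4 and a union bound over blocks.

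*Waiting for a product marginal.* While rule 3 is in use, the sample mean of a variable is a bounded martingale with conditional variance at least $(1-\eta^2)/N$. A run of rule 3 therefore has expected remaining length at most $2N$, and ends within $4N$ generations with probability at least $1/2$. So we may restart the clock, and assume that the block marginal $q_0$ is a product distribution with all $|m_i|\le\sin(3/2)$.

*A change of measure.* Let $\delta>0$ be a small constant, and put

$$h=\sqrt{\ln L}/N,\qquad R=\lceil h^{-1}\ln(1/\delta)\rceil.$$

Let $u_t$ be uniform on all block configurations for $t\le2R$, and uniform on $C_0$ for $2R<t\le3R$. All proper moments of $u_t$ vanish. Write $q_t$ and $p_t$ for the block marginals of the model and the sample.

For the purpose of the analysis, reweight the law of each selected vector by a function of its block coordinates, so that its block marginal becomes $(1-h)q_{t-1}+hu_t$. Switch the reweighting off if the block becomes protected, or if $q_{t-1}$ falls below a small constant $c_1$ somewhere on the support of $u_t$. Each generation contributes at most $Nh^2\chi^2(u_t\|q_{t-1})=O(Nh^2)$ to the relative entropy of the new process with respect to the true one. The total is $O(\sqrt{\ln L})$.

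While the reweighting is on,

$$p_t=(1-h)q_{t-1}+hu_t+\xi_t,$$

where the $\xi_t$ are martingale differences with $\langle\|\xi_t\|^2\rangle\le1/N$. Since $R=o(N)$, Doob's inequality shows that, with probability $1-o(1)$, all their partial sums are uniformly $o(1)$. By summation by parts, so are all sums $\sum_{s<j\le t}(1-h)^{t-j}\xi_j$. Work on this event, and suppose that the block does not become protected.

Rules 3 and 4 multiply each sample mean by a number in $[0,1]$. Iterating from the last time at which a given model mean was zero or had the opposite sign, or from time $0$, gives

$$|m(t)|\le(1-h)^t|m(0)|+o(1).\tag{10}$$

If rule 3 is used throughout $(s,t]$, then on each clique

$$q_t=(1-h)^{t-s}q_s+\sum_{s<j\le t}h(1-h)^{t-j}u_j+o(1).\tag{11}$$

For $t\le2R$, take $s$ to be the last use of rule 4, or $0$. Then $q_s$ is a product distribution, and (10) and (11) bound all clique probabilities below by a constant. At $t=2R$, every nonempty moment within a clique is at most $\delta+o(1)$ in absolute value. This follows from (11) if $s\le R$, and from (10) and (11) if $s>R$.

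For $t>2R$, induction using (11) with $s=2R$ shows that the proper sample moments stay below $\delta+o(1)<\eta$. Hence only rule 3 is used, and the clique probabilities stay bounded below on $C_0$.

At all these times $q_t$ factorizes over $G_0$, so $q_t(\mathbf x)$ is at least the product of its clique probabilities. The lower bounds just found do not depend on $c_1$. For small $c_1$, the reweighting is therefore never switched off by the second condition.

Consequently, the following event has probability $1-o(1)$ in the reweighted process. Either the block has become protected, or at time $3R$ rule 3 was used, all proper moments are at most $2\delta$ in absolute value, and each clique $Q$ has product $-1$ with probability $e_Q\le2\delta$. By (6), this event has true probability at least $\exp(-O(\sqrt{\ln L}))=L^{-o(1)}$.

*Removing the last errors.* Continue the true process until the block is protected, or the sample has some $e_Q>1/2$, or it has a proper moment beyond $\eta$. Until then rule 3 is used, so each $e_Q$ is updated by binomial sampling. Also, some $e_Q$ is positive, since otherwise the fit of $G_0$ would be weakly protected.

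If $Ne'$ is binomial with parameters $N$ and $e$, where $1/N\le e\le1/2$, then

$$\sqrt e-\langle\sqrt{e'}\rangle\ge\frac{1-e}{16N\sqrt e}\Bigl(2-\frac{1-2e}{Ne}\Bigr)\ge\frac1{24N}.$$

This estimate is from [4], and follows by bounding the square root above by its cubic Taylor polynomial. Thus $\sum_Q\sqrt{e_Q}$ decreases by at least $1/(24N)$ per step in expectation. The expected duration of this phase is $O(\sqrt\delta N)$, with a constant independent of $\delta$.

Each proper moment is a martingale with conditional variance at most $1/N$, so it ends beyond $\eta$ with probability $O(\sqrt\delta)$. Each $e_Q$ ends above $1/2$ with probability at most $4\delta$. For small $\delta$, the block is therefore protected within $N$ further generations with probability at least $1/2$. □

### 3.3 Moving between protected distributions

Once a block is protected, drift can create new relations in it with almost no risk of fixation. These make old relations redundant, and allow them to be dropped. A *sign change* of a block negates some subset of its variables.

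**Lemma 6.** *There are $J^*=O(\sqrt N)$ and $\alpha=\exp(-O(\sqrt N\ln N))$ with the following properties.*

*(a) A weakly protected block becomes strongly protected within $J^*$ generations with probability at least $\alpha$.*

*(b) For each strongly protected $q$ there is a distribution $q^*$ such that, starting from $q$, each sign change of $q^*$ is reached after exactly $J^*$ generations with probability at least $\alpha$, using only rule 1.*

*Proof.* We prescribe sequences of samples and structures. There are only $O(1)$ internal structures, so a prescribed structure with a strongly protected fit is chosen with probability $\Omega(1)$. The same holds for a weakly protected fit, unless rule 1 intervenes, which already achieves (a).

Write $u_C$ for the uniform distribution on $C$, and put $J=\lfloor\sqrt N\rfloor$. Each of the following two moves takes $O(J)$ generations and has probability $\exp(-O(\sqrt N\ln N))$.

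*Centring.* Let $C$ be the product of the two codes in the strong case, and $C_0$ in the weak case. With probability $\Omega(1)$, the first generation uses the structure $G$ from the proof of Lemma 2. The fit has independent roots, and satisfies Definition 2 with $0.9\beta$ in place of $\beta$.

Let $q_s$ be this fit with all root means multiplied by $1-s$. All its probabilities on $C$ are bounded below. For $j=1,\dots,J$, prescribe $G$ and a type on $C$ within $O(1/N)$ of $q_{j/J}$. The last type is taken to be $u_C$, which is possible since $K$ divides $N$. Each fit is within $O(1/N)$ of $q_{j/J}$, and so has the same kind of protection. Each step has $\chi^2=O(J^{-2})$, and (7) gives the stated probability. The move ends at $u_C$.

*Halving.* Suppose that $|C|$ is a power of two and that $C'$ is half of $C$. Put $q_s=(1-s)u_C+su_{C'}$. Suppose that all $q_s$ have the required kind of protection, and that one structure $G$ is an internal structure for all of them, with $q_s^G=q_s$.

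Let $s_j$ be a multiple of $K/N$ nearest to $j/J$. Each $q_{s_j}$ is a type. Prescribe these types in turn, with the structure $G$. Since

$$N\sum_{j<J}\chi^2(q_{s_{j+1}}\|q_{s_j})=N\sum_{j<J}\frac{(s_{j+1}-s_j)^2}{1-s_j^2}=O\Bigl(\frac{N\ln J}{J}\Bigr),$$

(7) gives the stated probability. The move takes $u_C$ to $u_{C'}$.

*Part (a).* Centre to reach $u_{C_0}$. Build a circuit on each reference cluster as follows, naming non-spare variables by their labels. Choose a representative $f$ in each triple, and give $\omega^2f$ the parents $f,\omega f$. If $f$ has one nonzero $\mathbb F_4$-coordinate, then $f$ and $\omega f$ are roots. Otherwise write $f=g+g'$, where $g,g'$ each have fewer nonzero coordinates. Give $f$ the parents $g,g'$ and give $\omega f$ the parents $\omega g,\omega g'$, and call these two variables *links*. Attach the spares to their originals.

Under $u_{C_0}$, each link is a fair coin which ignores its parents. Take the links one at a time, and let the current link equal the product of its parents with probability $(1+s)/2$, for $s$ from $0$ to $1$. This is a path of the form used in halving.

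Every distribution on these paths is supported on $C_0$, and is invariant under coordinatewise multiplication by words of the reference codes. So any two differently labelled variables in a cluster are independent and unbiased. This gives admissibility and weak protection. The final distribution is uniform on the product of the reference codes, and is strongly protected.

*Part (b).* Centre to reach $q^*=u_C$, where $C$ is the product of two codes with coordinates $z,z'\in V$. Take circuits on the two clusters with the same basis, and add an edge from each root of the first to the corresponding root of the second. For any $a\in V$, a sequence of $r$ halvings imposes $z'=z+a$, one basis vector at a time. Each cluster stays uniform on its code, so admissibility and strong protection hold throughout.

A variable with label $f$ and sign $\sigma$ can now be regarded as a member of the other cluster, with sign $\sigma\psi_f(a)$. Reassign variables in any way which leaves every label present in both clusters. Prescribe one more sample equal to the current distribution, and fit separate circuits to the new clusters. The result is uniform on the product of the new codes.

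Since the block has more than $2(2^r-1)$ variables, some variable shares its label with another in its cluster. Move it across with $\psi_f(a)=-1$, and back with $a=0$. This changes its sign and no other.

Next take any two variables in different clusters. Relabel one cluster by a linear automorphism of $V$, which does not alter its code, so that the two labels agree. Exchange the variables with $\psi_f(a)=-1$, and exchange them back with $a=0$. This changes just their two signs.

These operations generate all sign changes in $O(1)$ moves. Finally, the uniform distribution on a product of codes is kept for one generation with probability at least $N^{-O(1)}$, by (7). All the sequences can therefore be padded to a common length $J^*=O(\sqrt N)$. □

### Proof of Theorem 1

*Proof.* (a) Whatever the mean of a variable, $N$ independent draws of it agree with probability at least $2^{1-N}$. Fixation is permanent.

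(b) Put

$$\tau=J^*\lceil L/\alpha\rceil,\qquad t_1=t_0+\tau.$$

Both are $2^{o(L)}$, since $N\le L^{3/2}$. By Lemma 5, all blocks are protected at $t_0$ with probability $1-o(1)$. By Lemma 2, the probability that one loses protection by $t_1$ is at most $L\tau e^{-\Omega(N)}=o(1)$. By Lemma 6(a), the probability that one stays protected without becoming strongly protected is at most $Le^{-L}$. By Lemma 2 again, strong protection is lost somewhere by generation $2^{(1-\epsilon)N}$ with probability $O(L2^{-\epsilon N/2})$. □

## 4 The minimum population size in the Needle problem

In the Needle problem, one vector $\mathbf x^*$ has high fitness and all others have the same low fitness. Let $T$ be the number of vectors evaluated until $\mathbf x^*$ is first sampled, with $T=\infty$ if it never is. Up to that moment the run coincides with a run on the flat landscape. So $T$ may be studied as the hitting time of $\mathbf x^*$ in a flat run.

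**Theorem 2.** *(a) For every SML-EDA and a uniformly random needle,*
$$\mathrm{prob}(T<\infty)\le ML\,2^{N-1-L}.$$
*This tends to zero if $N\le L-3\log_2L$.*

*(b) For $\mathcal E_\epsilon$ with $N\ge L/(1-\epsilon)$, and for every $\theta>0$,*
$$\mathrm{prob}(T>\theta\,2^L)\to e^{-\theta},$$
*uniformly in the position of the needle. In particular, $\mathrm{prob}(T<\infty)\to1$.*

Part (b) needs more than the absence of fixation, since a protected model gives probability zero to most vectors. We first show that each block forgets which configurations it excludes.

Define the *ideal chain* on the strongly protected distributions of a block as follows. It samples $N$ vectors and applies rule 1. If rule 1 is not applicable, it keeps its previous distribution.

**Lemma 7.** *For a block of size $b$, any starting state, any configuration $\mathbf y$ and any $t\ge\tau$, the ideal chain satisfies*
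$$|\langle q_t(\mathbf y)\rangle-2^{-b}|\le e^{-L}.$$

*Proof.* Admissibility and strong protection are invariant under sign changes, and sampling and fitting commute with them. So a law on states which is invariant under sign changes stays invariant.

By Lemma 6(b), the law after $J^*$ steps from any state dominates $\alpha$ times an invariant probability law, namely the uniform law on the sign changes of $q^*$. Apply this repeatedly to the remaining mass. The law at time $t\ge\tau$ is the sum of an invariant part and a remainder of mass at most $(1-\alpha)^{\lceil L/\alpha\rceil}\le e^{-L}$. Under an invariant probability law, $q(\mathbf y)$ has expectation $2^{-b}$. □

### Proof of Theorem 2

*Proof.* (a) By Theorem 1(a), the expected number of generations until all variables have fixated is at most $L2^{N-1}$. No new vector appears afterwards. A flat run therefore visits at most $ML2^{N-1}$ distinct vectors in expectation, and it is independent of the needle.

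(b) By Lemmas 2, 4 and 5, with probability $1-o(1)$ all models up to generation $t_1+\tau$ are regular. A regular model gives $\mathbf x^*$ probability at most $0.999^{cL}$. These generations contain $2^{o(L)}$ evaluations, so they hit the needle with probability $o(1)$.

From $t_1$ on, replace each block by its ideal chain. Fewer than $2^L\le2^{(1-\epsilon)N}$ generations are involved, so by Theorem 1(b) this changes the run with probability $o(1)$. Condition on $P_{t_1}$, and on the positions selected in each generation, which are independent of the sampled values. The blocks then evolve independently.

Let $H$ count the occurrences of $\mathbf x^*$ among the first $n=\lfloor\theta2^L\rfloor$ evaluations after generation $t_1+\tau$. By Lemma 7 and the independence of the blocks, each is a hit with probability $(1+o(1))2^{-L}$. Given the history up to any one evaluation, two bounds hold.

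- An evaluation more than $\tau$ generations later is a hit with probability $(1+o(1))2^{-L}$, again by Lemma 7.
- Any later evaluation is a hit with probability $2^{-\Omega(L)}$, since there are $\Omega(L)$ independent blocks with all $|m_i|\le\gamma$.

Fix $k$, and expand $\langle\binom Hk\rangle$ as a sum over increasing $k$-tuples of evaluations. Call a gap between consecutive members *short* if it is at most $\tau$ generations. There are $(1-o(1))n^k/k!$ tuples with no short gap, and they contribute $\theta^k/k!+o(1)$.

For each other pattern of gaps, sum over the members from last to first. The first member and each long gap give a factor at most $\theta+o(1)$. Each short gap gives a factor at most $M(\tau+1)2^{-\Omega(L)}=o(1)$. These patterns therefore contribute $o(1)$.

Hence $\langle\binom Hk\rangle\to\theta^k/k!$ for every $k$, and $H$ converges to a Poisson variable with mean $\theta$. So $\mathrm{prob}(H=0)\to e^{-\theta}$. The $2^{o(L)}$ earlier evaluations do not affect the limit, and no estimate depended on $\mathbf x^*$. □

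## 5 The number of parents and the limits of universality

The whole change in behaviour takes place between one parent and two.

**Corollary 1.** *Consider finding a uniformly random needle with probability bounded away from zero.*

*(a) With at most one parent per variable, an SML-EDA needs $N\ge2^{(1/2-o(1))L}$.*

*(b) With at most $k$ parents, for any $k\ge2$ or with no limit, $N\ge(1-o(1))L$ is necessary. For every $\epsilon>0$, some algorithm succeeds with probability $1-o(1)$ using $N\le(1+\epsilon)L$.*

*Proof.* Part (a) is Shapiro's argument, which is valid in this case. Fitting a forest preserves all means, so (2) holds. Unless every variable has fixated, $v_t\ge1/(2N)$. By Markov's inequality, complete fixation takes $O(N\ln(NL))$ expected generations. The success probability is therefore $O(N^2\ln(NL)2^{-L})$. Part (b) is Theorem 2, applied with $\epsilon/3$ for small $\epsilon$. □

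The persistence of strong protection does not depend on the landscape being flat.

**Proposition 1.** *Let $\kappa<2$, and let $\epsilon$ be small enough that $\kappa(1/2+\gamma)\le1-\gamma$. Suppose that all blocks of $\mathcal E_\epsilon$ are strongly protected. For any fitness function, they remain so for $e^{\Omega(N)}$ generations with probability $1-o(1)$.*

*Proof.* Consider one cluster in one generation. Except with probability $e^{-\Omega(N)}$, the empirical distribution of the $M$ samples has $\Phi\le1$, and each value of each variable has frequency at most $1/2+\gamma$. The selected distribution $p$ is pointwise at most $\kappa$ times this one. So $|c_f(p)|\le1-2\gamma$ for $f\ne0$, and

$$D(p\|u)\le\ln(1+\Phi(p))\le\ln(2\kappa^2)<3.$$

Lemma 1 applies. A union bound over clusters and generations finishes the proof. □

This proposition concerns diversity only. It does not say that protection is reached under selection, or that an optimum is found.

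## 6 Conclusions

Fitting by maximum likelihood to fresh samples does not determine the rate of diversity loss. One mechanism of loss is common to the whole class: all $N$ draws of a variable may agree, which has probability at least $2^{1-N}$. A structure rule with two parents per variable can suppress all other routes to fixation almost to this level. The universal lower bound on the population size for the Needle problem is therefore $(1-o(1))L$, and this bound is sharp.

The rule used here was designed to locate the limits of the class. Its constants are far too large for practical use, and the results do not show that BOA with a standard score keeps its diversity. They do show that an exponential lower bound for such an algorithm must use some property of its structure learner. It is open whether a practical score, for example one which rewards the entropy of the fitted marginals, can obtain a useful part of the same effect.
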